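\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\lift}{\operatorname{lift}}
\begin{document}
\title{Merging and Intersecting Random Batches Takes
$\Omega(\log\log^* n)$ Time on a Linear-Size PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Merging and Intersecting Random Batches}
\institute{}
\maketitle

\begin{abstract}
Parallel-batched sorted sets rely on merging and ranking sorted arrays. The
parallel-batched Interpolation Search Tree shows that batches become cheaper when
keys come from a \emph{smooth} distribution. For uniform keys a sequential search
takes constant expected time, so one might hope to process a large batch with
linear work in constant time. In this work, we prove that this is impossible. On a
CRCW PRAM with $\rho n$ processors, $\rho\ge1$, merging two sorted arrays of $n$
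independent random keys takes $\Omega(\log\lambda)$ steps, where
$\lambda=\max\{2,\log^*n-\log^*\rho\}$. The bound holds for randomized algorithms
with unlimited memory and for \emph{every} distribution without atoms, even a known
one. It also holds for uniform integers from a range of size $n\log n$. If memory
is limited to $O(\rho n)$ cells, it extends to inserting one random batch and then
testing membership for a second, overlapping one. For merging smooth keys, we show
that the bound is tight for every $\rho$.

\keywords{Parallel-Batched Data Structures \and Lower Bounds \and Average-Case
Complexity \and Interpolation Search.}
\end{abstract}

\section{Introduction}

A \emph{parallel-batched sorted set} receives its requests as sorted arrays and
serves each array with many processors. Aksenov, Kokorin, and
Martsenyuk~\cite{akm} obtained such a set from the \emph{Interpolation Search
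Tree}, or \emph{IST}, of Mehlhorn and Tsakalidis~\cite{mt}. For smoothly
distributed keys, they apply a batch of size $m$ to a set of size $n$ with
$O(m\log\log n)$ expected work and $O(\log^4 n)$ span. Their traversal ranks a batch
among stored keys, and their rebuilding merges a batch with a flattened subtree.

We ask how far work and time can be reduced together when the batch is large, say
$m=\Theta(n)$. With binary forks, just starting $m$ tasks costs $\Omega(\log m)$
span, which says nothing about the keys. We therefore use the concurrent-read
concurrent-write (CRCW) PRAM, where all processors start at once. Here random keys
look very helpful: if they are uniform, one interpolation step sends each key to a
bucket of constant expected size~\cite{am}.

In the worst case, merging with $n$ processors takes $\Theta(\log\log n)$ rounds of
comparisons~\cite{valiant,bh,kruskal}. Ramsey arguments carry the lower bound over
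to the PRAM~\cite{mw,sv}, but they need adversarial keys from a domain enormously
larger than $n$. Small domains do help: Berkman and Vishkin~\cite{bv} merge integers
from $\{1,\dots,s\}$ with linear work in $O(\log\log\log s)$ time, and in
inverse-Ackermann time $O(\alpha(n))$ if $s=n$. Smooth keys can be rounded to a
polynomial range~\cite{bks,cunat}, so the Ramsey bounds do not apply to them. For
small domains, an $\Omega(\alpha(n))$ bound is known for chaining and prefix
problems~\cite{cr}. For random inputs, MacKenzie~\cite{mackenzie} proved
$\Omega(\log^*n)$ bounds for load balancing and padded sorting, where the input is
unsorted. We know of no superconstant CRCW lower bound for merging random sorted
arrays.

In this work, we prove such a bound and show that it is the right one. Let $P\ge n$
be the number of processors, and let $\lambda=\max\{2,\log^*n-\log^*(P/m)\}$.
\begin{itemize}
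\item Ranking or merging $m\le n$ sorted random keys with $n$ others takes
$\Omega(\log\lambda)$ steps for every distribution whose atoms have mass at most
$1/(n\log n)$ (Theorem~\ref{th:merge}). For $m=n$ and linear work this is
$\Omega(\log\log^*n)$. In particular, the $O(\alpha(n))$ bound for $s=n$ does not
extend to $s=n\log n$, even on average.
\item With $O(P)$ memory cells, the same bound holds for intersection and
difference of overlapping random sets (Theorem~\ref{th:contains}). Hence it holds
for the total time of \texttt{InsertBatched} and a subsequent
\texttt{ContainsBatched} in any linear-space set, whether it uses interpolation,
hashing, or anything else.
\item For smooth keys, the first bound is tight for all $m\le n\le P$, using
$O(Pn^\varepsilon)$ memory (Theorem~\ref{th:tight}). So for $m=\Theta(n)$, the
$O(m\log\log n)$ work of~\cite{akm} suffices to merge in constant time. The factor
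$\log\log n$ can be replaced by any fixed iterate of the logarithm, but by nothing
that grows more slowly than all of them.
\end{itemize}

Our main contribution is the lower bound. A random input splits into many tiny
merging problems, and in each of them a Ramsey argument can find a hard
configuration. However, hard configurations are rare, so an algorithm could give
each of them many processors borrowed from the easy ones. To exclude this, we build
an adversary that defeats any number of tiny problems at once, over a domain whose
size does not depend on their number. We then show that a random input contains the
adversary's configurations with high probability.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:tools} proves two
combinatorial lemmas. Section~\ref{sec:adv} constructs the adversary, and
Section~\ref{sec:random} applies it to random keys. Section~\ref{sec:alg} gives the
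algorithm needed for tightness. The theorems are collected in
Section~\ref{sec:results}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Batched operations}

The input consists of sorted arrays $A$ and $B$ of lengths $n\ge m$, one key per
memory cell. Each operation below fills an output array, one entry per cell.
\begin{itemize}
\item \texttt{Rank}: for each key $b$ of $B$, the number of keys of $A$ that are at
most $b$.
\item \texttt{Pred}: for each key of $B$, the largest such key of $A$, if any.
\item \texttt{Merge}: all $n+m$ keys in sorted order.
\item \texttt{Contains}: for each key of $B$, whether it occurs in $A$.
\item \texttt{Remove}: for each key of $A$, whether it occurs in $B$. These are the
marks by which~\cite{akm} represents a set difference.
\end{itemize}

Logarithms are binary. Let $\tow(0)=1$, $\tow(i+1)=2^{\tow(i)}$, and
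$\log^*x=\min\{i:\tow(i)\ge x\}$. Throughout, $m\le n\le P$, and
\[
\rho=P/m,\qquad \lambda(R)=\max\{2,\ \log^*R-\log^*\rho\}.
\]

\subsection{Random keys}

Let $\mu$ be a distribution on the real line. We use two kinds of random input.
\begin{itemize}
\item \emph{Independent input}: $A$ and $B$ are obtained by sorting $n$ and $m$
independent samples from $\mu$.
\item \emph{Overlapping input}: we draw a list $V$ of $2n$ independent samples from
$\mu$. Then $A$ and $B$ are obtained by sorting independent uniformly random
selections of $n$ and of $m$ entries of $V$.
\end{itemize}
The second kind makes membership nontrivial, since about half of $B$ occurs in $A$.

\begin{definition}
\normalfont A distribution $\mu$ on a bounded interval $J_0$ is \emph{smooth} if
there are constants $\gamma_0,\gamma>0$ such that
$\mu(I)\le\gamma_0(|I|/|J|)^\gamma\mu(J)$ for all intervals
$I\subseteq J\subseteq J_0$.
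\end{definition}
This class contains the smooth densities of~\cite{mt}. Only the upper bound uses
smoothness.

\subsection{Time complexity model}

The lower bounds hold for a \emph{Priority} CRCW PRAM with $P$ processors. In one
step, every processor writes to one cell and then reads one cell. A processor with
nothing to write uses a dummy cell. Cells have unlimited capacity, local
computation is unrestricted (but measurable), and the program may depend on $n$,
$m$, $P$, $\mu$, and shared random bits.

The \emph{state} of a processor is the sequence of everything it has read. We
regard the placement of the input as writes made in step $0$. A write \emph{takes
precedence} over another if it happens in a later step, or in the same step at a
processor with a smaller index. Thus, a read returns the value of the write of
highest precedence made to its cell so far, or the fixed initial content if there
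is no such write.

The upper bound uses the weaker \emph{Arbitrary} CRCW PRAM, in which any one of the
competing writes may succeed. Its words have $O(\log n)$ bits, with unit-cost
arithmetic, shifts, bitwise operations, and most-significant-bit computation. As in
an IST, a real key can be stored, compared, or scaled and rounded at unit cost.
Numerical parameters that depend only on the sizes and on $J_0,\gamma$ are part of
the program. \emph{Work} is time multiplied by the number of processors.

\subsection{Standard parallel primitives}

The following primitives are needed only in Section~\ref{sec:alg}.

\textbf{Search.} One value is located in a sorted array of length $L$ in $O(1)$
time with $O(\sqrt L)$ processors, by two rounds of $\sqrt L$-way search.

\textbf{Comparison merge.} Sorted arrays of lengths $L\ge L'$ are merged and ranked
in $O(t+\log\log(L'+4))$ time with $\lceil L/t\rceil$
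processors~\cite{valiant,bh,kruskal}.

\textbf{Chaining.} In an array of length $L$, every cell finds the nearest marked
cell on each side in $O(1)$ time with $O(L\log^*L)$ processors~\cite{star,ragde}.

\textbf{Naming.} Given $L$ words, we can assign names from $\{1,\dots,L\}$ so that
exactly the equal words get equal names, in $O(1)$ time with $L$ processors and
$O(Ln^\varepsilon)$ cells, for any fixed $\varepsilon>0$ (cf.~\cite{kmr}). Split
the words into $O(1)$ digits smaller than $n^\varepsilon$. For each digit in turn,
every processor writes its index to the cell addressed by its current name and that
digit, and reads back its new name.

\section{Two combinatorial lemmas}
\label{sec:tools}

Both lemmas concern $N$ objects. What matters is that the sizes they require do not
depend on $N$.

\subsection{Ramsey's theorem for sparse families}

Let $S_1,\dots,S_N$ be disjoint ordered sets. A \emph{test} specifies numbers
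$j_1,\dots,j_N\ge0$ and assigns a bit to every set that has exactly $j_u$ elements
in each $S_u$. Its \emph{arity} is $\sum_uj_u$, and it \emph{involves} $S_u$ if
$j_u>0$. The proof below is the classical one of Erd\H{o}s and Rado~\cite{er52},
with a separate reservoir for each set.

\begin{lemma}
\label{lem:ramsey}
For all $r,\Delta,d$ there is $D\ge d$ with
$\log^*D\le\log^*(r+\Delta+d)+O(r)$ such that the following holds. Suppose that all
tests have arity at most $r$, and that each $S_u$ has at least $D$ elements and is
involved in at most $\Delta$ tests. Then there are $d$-element subsets of the $S_u$
on which every test is constant.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, take $D=d$. Let $d'$ suffice for $r-1$, and put
$D=d'\cdot2^{\Delta(d')^{r-1}}$. Order all elements so that $S_1<\dots<S_N$. A
\emph{prefix} of a test is a set with the prescribed numbers of elements, except
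that it has one fewer in the last set that the test involves.

For $u=1,\dots,N$, we select $d'$ elements of $S_u$ by repeatedly removing the
minimum of a reservoir, which is initially $S_u$. Before each selection, consider
every test whose last set is $S_u$, and every prefix of it that consists of
selected elements and has not been treated yet. Discard at most half of the
reservoir so that all remaining elements complete this prefix to sets with the same
bit. There are at most $\Delta(d')^{r-1}$ halvings for each $u$, so the reservoir
lasts.

On the selected elements, the bit of a test depends only on the prefix. This
defines a test of smaller arity, where prefixes with no completion get an arbitrary
bit. We apply the induction hypothesis to these tests. Each of the $r$ rounds costs
a constant number of exponentiations.\qed
\end{proof}

\subsection{Confining collisions to a few cells}

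An adversary cannot always stop different subproblems from using the same cell,
since the algorithm may hash all of them into one table. The next lemma lets it
confine all collisions to a few cells. The induction resembles that of the
sunflower lemma~\cite{er60}.

\begin{lemma}
\label{lem:confine}
Let $c\ge1$ be an integer, $0<\eta\le1$, $\theta=\eta/(4c^2)$, and
$L=\lceil2\theta^{-c-1}\rceil^c$. Suppose that each of at most $N$ players has a
list of $L$ pairwise disjoint, possibly empty, sets of at most $c$ cells. Let $U$
be a set of at most $cN$ cells. Then we can choose one set from each list, and a
set $H$ of at most $\eta N$ cells, so that the chosen sets intersect each other and
$U$ only inside $H$.
\end{lemma}
\begin{proof}
Put $L_i=\lceil2\theta^{-c-1}\rceil^i$. We show by induction on $i\le c$ that, for
sets of size at most $i$, lists of length $L_i$ give $|H|\le4ic\theta N$. The case
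$i=0$ is trivial.

While some unserved player has a set disjoint from $U$ and from all sets chosen so
far, let that player choose it. Let $U'$ be the union of $U$ and these sets. Then
$|U'|\le2cN$, and every set of every remaining player meets $U'$.

Put each cell of $U'$ into $H_1$ independently with probability $\theta$. A set
\emph{survives} if all its cells in $U'$ were put into $H_1$. The sets of one
player are disjoint, so they survive independently, and the expected number of
survivors is $\nu\ge\theta^cL_i\ge2L_{i-1}/\theta$. By Chebyshev's inequality, the
player has fewer than $L_{i-1}$ survivors with probability at most
$4/\nu\le2\theta$. Such a player chooses any set, and we add that whole set to
$H_1$. Now $\mathbb E|H_1|\le2c\theta N+2c\theta N$. Fix an outcome with
$|H_1|\le4c\theta N$.

Each player still unserved has $L_{i-1}$ survivors. Delete from them the cells of
$U'$, all of which are in $H_1$. Their sizes drop to at most $i-1$. The induction
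hypothesis with $U=\emptyset$ gives the remaining choices and a set $H_2$, and we
take $H=H_1\cup H_2$.\qed
\end{proof}

\section{An adversary for many small instances}
\label{sec:adv}

\subsection{Boards}

We treat two settings together. In the setting \emph{without ties}, memory is
unlimited. In the setting \emph{with ties}, which we need for membership, memory is
bounded.

\begin{definition}
\normalfont An \emph{$(N,K,D)$-board}, where $D>2K$, consists of $N$ disjoint
\emph{groups}. Group $u$ has two \emph{sides}, namely $K$ consecutive positions of
$A$ and $K$ consecutive positions of $B$, and a set $S_u$ of $D$ values. The sets
$S_u$ are disjoint. Positions in groups are called \emph{live keys}, and all other
positions have fixed values.

An input is \emph{legal} if each side of each group $u$ holds a strictly increasing
sequence from $S_u$. Without ties, the two sides must also have no common value. We
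require that $A$ and $B$ be sorted in every legal input.
\end{definition}

A \emph{sub-board} is a board whose live keys and legal inputs are among those of
the original one. To \emph{freeze} a group is to fix its keys to legal values. A set
of live keys is \emph{one-sided} if it does not meet both sides of any group.

\begin{lemma}
\label{lem:adv}
For all integers $T,h\ge1$ there are $K\ge10^4$ and $D>2K$ with
$\log^*D\le\log^*h+O(4^T)$ such that the following holds for every $N$ and every
$(N,K,D)$-board. Consider a deterministic machine with at most $hNK$ processors
and, in the setting with ties, at most $hNK$ cells. Then there is a
$(1,1,3)$-sub-board on which the state of each processor after $T$ steps is a
function of at most one of the two live keys.
\end{lemma}

The rest of this section proves the lemma. By adding idle processors, assume that
there are exactly $P=hNK$ of them. Put
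\[
r=2^T,\qquad Z=1024\,r^2\,8^Th,\qquad K_t=Z^{3^{T-t}},\qquad K=K_0 .
\]
Let $D_T=2Z+1$. Below we define $D_t$ from $D_{t+1}$, and we set $D=D_0$.

\medskip\noindent\textbf{Invariant.} After $t$ steps we have an
$(N_t,K_t,D_t)$-sub-board with $N_tK_t\ge NK/8^t$. Every processor $p$ has a
one-sided set $V_p$ of at most $2^t$ live keys whose values determine its state on
legal inputs.\medskip

For $t=0$, take $V_p=\emptyset$. Assume the invariant for some $t<T$. An
\emph{access} is a read of step $t+1$, a write of one of the steps $1,\dots,t+1$,
or the step-$0$ write of a live key. A state includes all earlier states. So every
access $e$ has a one-sided set $V_e$ of at most $2^t$ live keys that determines its
address and, for a write, its value. We say that $e$ \emph{involves} the groups
that $V_e$ meets. Whenever we fix a key, we delete it from all sets $V_p$ and $V_e$.

We use the parameters
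\[
\Delta=4r(T+3)8^ThK,\quad \chi=r\Delta+1,\quad g=K_t/K_{t+1},\quad d=2gD_{t+1},
\]
and take $L$ from Lemma~\ref{lem:confine} with $c=2\Delta d^r$ and
$\eta=1/(4r\chi)$.

Since $N_t\ge N/8^T$, there are at most $(T+3)P\le\Delta N_t/(4r)$ accesses. Thus,
at most $N_t/4$ groups are involved in more than $\Delta$ accesses. We begin by
freezing these groups.

\subsection{Making addresses regular}

This step is a local version of the canonical Ramsey arguments used in PRAM lower
bounds~\cite{mw}. An \emph{assignment} for $e$ gives each key of $V_e$ a value from
the set of its group, increasing with the position inside each group. Let $f_e(x)$
be the address of $e$ under assignment $x$. If $x$ is not part of a legal input,
let $f_e(x)$ be any cell.

Two accesses, possibly equal, are \emph{adjacent} if they involve a common group.
The \emph{pattern} of a pair of assignments records the outcomes ($<$, $=$, or $>$)
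of all comparisons between their values inside each group. For an ordered adjacent
pair $(e,e')$ and a fixed pattern, the set of values used determines both
assignments $x$ and $y$. So the condition $f_e(x)=f_{e'}(y)$ is a test of arity at
most $2r$. Every group is involved in at most $2r\Delta^2(2r)^{2r}$ such tests.

Let $D_t$ be the number that Lemma~\ref{lem:ramsey} requires for subsets of size
$2Ld$. On these subsets,
\begin{equation}
\label{eq:pattern}
\text{for adjacent $e,e'$, the pattern of $(x,y)$ determines whether }
f_e(x)=f_{e'}(y).
\end{equation}
Replace each $S_u$ by the $Ld$ elements at odd positions of its subset. We say that
$e$ is \emph{sensitive} to $u$ if two assignments over the new sets that differ
only in group $u$ give different addresses.

\medskip\noindent\textbf{Claim A.} \emph{If $e$ and $e'$ are adjacent,
$f_e(x)=f_{e'}(y)$, and $e$ is sensitive to $u$, then $x$ and $y$ share a value of
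$S_u$.}\medskip

Suppose that they share none. Take any key of $V_e$ in group $u$, and obtain $x'$
from $x$ by moving this key to the next element of the subset of size $2Ld$. The
pairs $(x',y)$ and $(x,y)$ have the same pattern, so $f_e(x')=f_{e'}(y)=f_e(x)$.
Since $V_e$ is one-sided, any two assignments that differ only in this key have the
pattern of $(x,x')$ or of $(x',x)$. By~\eqref{eq:pattern} for the pair $(e,e)$,
they give the same address. This holds for each key of $V_e$ in $u$. Every
increasing sequence can be turned into the smallest one by lowering its entries one
at a time from the left. Hence $e$ is not sensitive to $u$, a contradiction.

\subsection{Separating the groups}

Color the groups greedily with $\chi$ colors so that the groups involved in any one
access have different colors. An access that is sensitive to no group has a fixed
address, and we call it \emph{constant}. The \emph{owner} of any other access is
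the group of largest color to which it is sensitive.

Split each $S_u$ into $L$ parts of size $d$. We replace $S_u$ by one of its parts,
treating the colors in increasing order. For a group $u$ of the current color, the
\emph{footprint} of a part is the set of all addresses of accesses owned by $u$
when $u$ takes values from this part and the groups of smaller colors take values
from their chosen parts. A footprint has at most $\Delta d^r$ cells. By Claim~A,
different parts of $S_u$ have disjoint footprints.

We choose the parts for the current color by Lemma~\ref{lem:confine}. Without ties,
$U$ consists of the addresses of the constant accesses and of all footprints chosen
earlier. With ties, $U$ is the whole memory. In both cases $|U|\le cN_t$. Let $H$
be the union of the $\chi$ sets that the lemma produces. Then $|H|\le N_t/(4r)$.

\medskip\noindent\textbf{Claim B.} \emph{If two accesses have the same address on
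some legal input, and this address is outside $H$, then their addresses are equal
on every legal input.}\medskip

By the choice of $H$, the two accesses are both constant or have the same owner.
With ties, every chosen footprint lies in $H$, so both are constant. It remains to
consider accesses $e,e'$ with the same owner, in the setting without ties. They are
adjacent.

Let $x$ be the given input and $x'$ another legal input. Let $z$ agree with $x'$ on
the groups to which $e$ or $e'$ is sensitive, and with $x$ on all other groups. In a
group of the first kind, the two assignments induced by $x$ share a value by
Claim~A. There are no ties, so $V_e$ and $V_{e'}$ share a key of this group. Both
sets are one-sided, so in this group they lie on the same side, and all comparisons
between their keys are determined by positions. Therefore, $z$ induces the same
pattern as $x$, and~\eqref{eq:pattern} gives $f_e(z)=f_{e'}(z)$. Finally, $x'$
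differs from $z$ only in groups to which neither access is sensitive. This proves
the claim.

\subsection{Executing the reads}

For a read $e$, let $e^*$ be the write of highest precedence, if there is one, whose
address equals that of $e$ on all inputs that are legal at this point. By Claim~B,
whenever the address of $e$ is outside $H$, the read returns the value written by
$e^*$. If $e^*$ does not exist, it returns the fixed initial content of the cell.

Now treat the cells of $H$ one by one. Among the writes that reach the cell on some
input that is still legal, take the one of highest precedence, if any. Freeze the at
most $r$ groups it involves as they are in such an input. From then on, the content
of this cell at the reads of step $t+1$ is the same for all legal inputs. In total we
freeze at most $r|H|\le N_t/4$ further groups, so at least $N_t/2$ groups remain.

If processor $p$ performs the read $e$, add $V_{e^*}$ to $V_p$. The new set has at
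most $2^{t+1}$ keys and determines the state of $p$ after step $t+1$, whether or
not the address lies in $H$.

\subsection{Splitting the groups}

The new sets $V_p$ may not be one-sided. We repair this by the diagonal argument of
Borodin and Hopcroft~\cite{bh}. Cut both sides of each group into $g$ chunks of
$K_{t+1}$ keys; note that $g$ is even. For a shift $0\le\sigma<g/2$, pair the $i$-th
chunk of $A$ with the $(i+\sigma)$-th chunk of $B$, for $1\le i\le g/2$, in every
group. This gives at least $N_tg/4$ pairs.

A pair is \emph{spoiled} if some $V_p$ meets both its chunks. Two given keys lie in
paired chunks for at most one shift. So some shift has at most $2Pr^2/g$ spoiled
pairs. Since $P\le8^ThN_tK_t$ and $g^2=K_tK_{t+1}\ge ZK_t$, this number is at most
$N_tg/8$.

Fix this shift. In each group, list the pairs and the unpaired chunks in an order
consistent with both arrays. Give these at most $2g$ items consecutive segments of
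$D_{t+1}$ values of $S_u$. The unspoiled pairs become the new groups, and all other
keys are fixed to distinct legal values in their segments. Now every $V_p$ is
one-sided, and $N_{t+1}K_{t+1}\ge N_tK_t/8$. The invariant holds for $t+1$.

After step $T$, freeze all groups but one. In that group, fix all keys except the
last one of each side, using the lowest $2Z-2$ values. Three values remain, and we
have the required sub-board.

It remains to bound $D$. The numbers $r,\Delta,\chi,g$ are at most $K^{O(1)}$, and
$L$ is bounded by a constant number of exponentiations of $K+D_{t+1}$. By
Lemma~\ref{lem:ramsey}, $\log^*D_t\le\log^*(K+D_{t+1})+O(r)$. Also,
$\log^*K\le\log^*h+O(T)$. Hence $\log^*D\le\log^*h+O(T2^T)$, which proves
Lemma~\ref{lem:adv}.

\section{From the adversary to random keys}
\label{sec:random}

\subsection{Making the computation local}

Lemma~\ref{lem:adv} produces a single bad input, which by itself has negligible
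probability. We next show that, after a small part of a random input is revealed,
an error can be witnessed by a few small pieces of the rest. The argument is an
instance of MacKenzie's random-adversary technique~\cite{mackenzie}.

\begin{lemma}
\label{lem:local}
Let the input be determined by $N$ independent variables, each uniform on a set of
at most $Q$ elements. Suppose that at most $hN$ input cells are not constant, and
that each of them depends on one variable. Consider a deterministic machine with at
most $hN$ processors. Then we can adaptively reveal at most $N/400$ variables in
expectation so that the state of each processor after $T$ steps becomes a function
of at most $\kappa$ unrevealed variables, where
$\log^*\kappa\le\log^*(Q+h)+O(T)$.
\end{lemma}
\begin{proof}
Suppose that each state after step $t$ depends on at most $\kappa_t$ unrevealed
variables, where $\kappa_0=1$. Count the constant input cells as initial content.
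An \emph{option} is a write of one of the steps $0,\dots,t+1$ together with values
for its variables. There are at most $(T+1)hNQ^{\kappa_t}$ options. A cell is
\emph{crowded} if it is the address of more than
\[
\Lambda=400\,T(T+1)h\,\kappa_tQ^{2\kappa_t}
\]
options. So at most $N/(400\,T\kappa_tQ^{\kappa_t})$ cells are crowded.

For each crowded cell, take an option of highest precedence among those that
address it and are consistent with the revealed values, and reveal its variables.
Repeat until an option comes true or none is left. In both cases the content of the
cell at the reads of step $t+1$ is determined. Each attempt succeeds with
conditional probability at least $Q^{-\kappa_t}$. Thus, in expectation we reveal at
most $\kappa_tQ^{\kappa_t}$ variables per cell, and at most $N/(400T)$ in this step.

The content of any other cell depends on at most $\Lambda\kappa_t$ variables, and a
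processor can read at most $Q^{\kappa_t}$ different cells. So we may take
$\kappa_{t+1}=\kappa_t+Q^{\kappa_t}\Lambda\kappa_t$ and $\kappa=\kappa_T$.\qed
\end{proof}

Given everything that was revealed, the unrevealed variables are still independent
and uniform.

\subsection{Finding boards in a random input}

\begin{lemma}
\label{lem:main}
There is an absolute constant $C$ such that the following holds. Let $T\ge1$,
$R\le n$, and $\log^*R\ge\log^*\rho+C\cdot4^T$. Let every atom of $\mu$ have mass at
most $1/(nR)$. Then a machine with $P$ processors has the correct output after $T$
steps with probability less than $1/10$ in each of the following cases:
\begin{enumerate}
\item \texttt{Rank}, \texttt{Pred}, or \texttt{Merge} on independent input;
\item \texttt{Contains} or \texttt{Remove} on overlapping input, if there are at
most $P$ cells.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the random bits of the machine. Append two steps in which the processors read
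all of the at most $2P$ output cells. Take $K$ and $D$ from Lemma~\ref{lem:adv} for
$T+2$ steps and $h=\lceil64\rho\rceil$. Put $\Pi=D+\lceil20K\rho\rceil$ and
$Q=5^\Pi$. Take $\kappa$ from Lemma~\ref{lem:local} for $T+2$ steps and
$h=\lceil32K\rho\rceil$, and put $\bar\kappa=\Pi\kappa+2$. Then
$\log^*(Q^{\bar\kappa})\le\log^*\rho+O(4^T)$. For large enough $C$ this is at most
$\log^*R-2$, so
\begin{equation}
\label{eq:small}
K,\ \rho,\ \Pi,\ \bar\kappa\ \le\ Q^{\bar\kappa}\ \le\ \log R\ \le\ \log n .
\end{equation}
We may also assume that $R$ exceeds any given absolute constant. Note that
$m\ge n/\rho\ge n/\log n$.

\smallskip\noindent\emph{Blocks.}
Generate each sample by applying the quantile function of $\mu$, which is
nondecreasing, to a uniform point of $(0,1)$. Split $(0,1)$ into
$M=\lfloor m/(4K)\rfloor$ equal intervals. Then $4K\le m/M\le8K$ and
$m/M\le n/M\le8K\rho$. In one interval, let $\alpha$, $\beta$, and $v$ count the
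points of $A$, the points of $B$, and all sampled points. So $v=\alpha+\beta$ in
case~1, and $v$ counts the points of $V$ in case~2. Add to each interval $D$ more
independent uniform points, which are not part of the input. The resulting $v+D$
points form its \emph{pool}.

An interval is \emph{good} if it satisfies two conditions.
\begin{itemize}
\item Each of $\alpha,\beta,v$ differs from its mean by at most a quarter of that
mean.
\item The pool points give distinct keys, and no point outside the interval gives
one of these keys.
\end{itemize}
Each count has variance at most its mean, so the first condition fails with
probability at most $12/K$. When it holds, we have $\alpha,\beta\ge K$, both
$\alpha+\beta$ and $v$ are at most $20K\rho$, and in case~2 also
$v\ge\max\{\alpha,\beta\}+K$. The points that give any one key fill at most a $1/R$
fraction of an interval. Hence the second condition then fails with probability at
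most $(\Pi^2+2\Pi)/R\le1/K$. By Markov's inequality, with probability at least
$1-26/K>0.99$ there are $N=\lceil M/2\rceil$ good intervals. We call the first $N$
of them \emph{blocks}. Note that $N\ge m/(16K)$, so $P\le16K\rho N$.

Condition on all counts, on all pools as unordered sets, and on all keys outside the
blocks. What remains random in a block is which pool points belong to $A$, to $B$,
and, in case~2, to $V$. We call this choice the \emph{variable} of the block. By
symmetry, the variables are independent, and each is uniform over the at most $Q$
choices with the given counts. A block occupies fixed positions in both arrays, so
each input cell depends on at most one variable.

\smallskip\noindent\emph{Local errors.}
Apply Lemma~\ref{lem:local}. With probability at least $0.99$, it reveals at most
$N/4$ variables. The \emph{outputs of a block} are the entries for its keys or, for
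\texttt{Merge}, the positions that its keys fill. Their correct values depend only
on the variable of the block and, for \texttt{Pred}, on the nearest earlier interval
with a key of $A$. Let $E_u$ be the event that some output of block $u$ is wrong.
Every output is read by a processor, so $E_u$ is determined by a set $W_u$ of at most
$\bar\kappa$ unrevealed variables.

Reveal also every variable that lies in more than $4\bar\kappa$ of the sets $W_u$.
There are at most $N/4$ of them, so at least $N/2$ blocks remain unrevealed. Call an
unrevealed block $u$ \emph{safe} if $E_u$ occurs for no values of the unrevealed
variables.

\smallskip\noindent\emph{Fewer than $N/4$ blocks are safe.}
Suppose that $N'\ge N/4$ blocks are safe. Fix the other unrevealed variables
arbitrarily. Turn each safe block into a group, whose live keys are its last $K$
positions in each array and whose set $S_u$ consists of its $D$ largest pool keys.

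In case~1, fix the other keys of the block to distinct smaller pool keys, and use
the setting without ties. In case~2, fix them to the lowest $\alpha-K$ pool keys in
$A$ and the lowest $\beta-K$ pool keys in $B$, and allow ties. A legal input then
uses at most $\max\{\alpha,\beta\}+K\le v$ pool keys, which can be completed to a
choice of $V$. So in both cases every legal input arises from some values of the
variables, and the outputs of all safe blocks are correct on it.

We have an $(N',K,D)$-board with $P\le64\rho N'K$. Lemma~\ref{lem:adv} gives a key
$a$ of $A$ and a key $b$ of $B$ in one safe block, ranging over values
$s_1<s_2<s_3$, such that no output depends on both. The arrays are always sorted
and have no repeated keys within a block, so no other key lies in $[s_1,s_3]$.

In case~1, consider the rank of $b$, the predecessor of $b$, or the merged position
that holds $\min\{a,b\}$. Its correct value differs between $(a,b)=(s_2,s_1)$ and
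$(s_2,s_3)$, and also between $(s_1,s_2)$ and $(s_3,s_2)$. In case~2, the correct
entry for $b$, or for $a$, tells whether $a=b$. In both cases it depends on both
keys, a contradiction.

\smallskip\noindent\emph{Many independent errors.}
Thus, at least $N/4$ of the events $E_u$ are possible, and each of them has
probability at least $Q^{-\bar\kappa}$. Each shares unrevealed variables with at
most $4\bar\kappa^2$ others. So we can greedily select $N/(20\bar\kappa^2)$ of them
that are mutually independent. By~\eqref{eq:small}, the probability that none of
these occurs is at most
\[
\exp\Bigl(-\frac{N}{20\,\bar\kappa^2Q^{\bar\kappa}}\Bigr)
\le\exp\Bigl(-\frac{n}{320\log^5n}\Bigr)<0.01 .
\]
Altogether, the output is correct with probability less than $0.03$.\qed
\end{proof}

\section{A matching algorithm}
\label{sec:alg}

We now show that the dependence on $\rho$ and $n$ in Lemma~\ref{lem:main} cannot be
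improved. In this section, keys are integers of $\ell_0=O(\log n)$ bits. We make
them distinct by appending the name of the array and the position. We may assume
that $n$ is large, $\ell_0\le n$, and $\rho\le n$. Put $k=\lambda(n)+2$, so that
$k\le\log^*n+4$.

Each array computes a collection of splitting values without looking at the other
array. Wherever the arrays interleave often, they will have computed a common value.
Between common values they interleave rarely, and merging is easy.

\subsection{Cuts}

We shrink the key range by repeatedly taking the position of a differing bit, as in
the stepping-up lemma~\cite{ehr} and in deterministic coin tossing~\cite{cv}. A
\emph{dyadic interval of height $i$} has the form $[j2^i,(j+1)2^i)$. For $\ell$-bit
integers, let $\delta(x,z)$ be the least height of a dyadic interval that contains
both, and put
\[
\varphi_z(x)=\ell+\operatorname{sign}(x-z)\,\delta(x,z),\qquad
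\lift_z(c)=\min\{x:\varphi_z(x)\ge c\}.
\]
The map $\varphi_z$ is nondecreasing, with values in $\{0,\dots,2\ell\}$. Both maps
take $O(1)$ word operations. For $x<y$, their \emph{midpoint} is the first element
of the upper half of the smallest dyadic interval that contains them.

Let $\ell_{j+1}=\lceil\log(2\ell_j+1)\rceil$. If $\ell_j\le y+5$ with $y\ge1$, then
$\ell_{j+1}\le\log y+5$. Hence
$\ell_k\le\tow(\max\{0,\log^*\rho-2\})+5$, and so $2^{\ell_k}\le64\rho$.

\begin{definition}
\normalfont Let $X$ be a nonempty set of $\ell_j$-bit integers. If $j=k$, then
$\Cut_k(X)$ consists of all integers in $(\min X,\max X]$. If $j<k$, then
$\Cut_j(X)$ consists of the midpoints of all pairs in $X$, and of all $\lift_z(c)$
with $z\in X$ and $c\in\Cut_{j+1}(\varphi_z(X))$.
\end{definition}
By induction, $\Cut_j(X)\subseteq(\min X,\max X]$, and $\Cut_j(X)$ can only grow
when $X$ grows.

\begin{lemma}
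\label{lem:cut}
If the elements of an increasing sequence of length at least $2^{k-j+3}-2$ are put
alternately into $X$ and $Y$, then $\Cut_j(X)\cap\Cut_j(Y)\ne\emptyset$.
\end{lemma}
\begin{proof}
For $j=k$, the third element is a common cut. Let $j<k$. Call a dyadic interval
\emph{mixed} if it contains at least two elements of the sequence, and hence
elements of both $X$ and $Y$. If both halves of some dyadic interval are mixed,
then $X$ and $Y$ have a common midpoint.

Otherwise, the mixed intervals are nested. The smallest one, $J$, contains exactly
two elements $z\in X$ and $z'\in Y$. Let $i$ be its height. The maps $\varphi_z$ and
$\varphi_{z'}$ agree outside $J$, and each of them sends exactly the points of $J$
into $I=[\ell_j-i,\ell_j+i]$. Any other element of the sequence is alone in its half
of the smallest dyadic interval that contains it and $J$. So these elements have
distinct images.

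At least $2^{k-j+2}-2$ of them lie on one side of $J$, and their images alternate.
By induction, $\varphi_z(X)$ and $\varphi_{z'}(Y)$ have a common cut $c$ within the
range of these images. Then $c\notin I$, and therefore
$\lift_z(c)=\lift_{z'}(c)$.\qed
\end{proof}

\subsection{Splitting the arrays into pieces}

Consider two arrays of at most $N\le n$ keys each. Put $q=2^{k+3}$ and $w=q^{32}$.
The \emph{sample of scale $i\ge0$} of an array consists of the keys at positions
$w^i,2w^i,\dots$. Each key of a sample starts a \emph{window}, which consists of the
next $w$ keys of that sample, or fewer at the end. The \emph{cuts of an array} are
the elements of $\Cut_0(X)$ over its windows $X$ of all scales. The cuts common to
both arrays divide the merged order into \emph{pieces}; a cut $c$ separates the keys
smaller than $c$ from the rest. A \emph{run} is a maximal sequence of consecutive
keys from the same array.

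\begin{lemma}
\label{lem:runs}
A piece with $L$ keys has at most $3q^2L^{1/16}$ runs.
\end{lemma}
\begin{proof}
Let $F(i,j)$ be the largest number of runs in a contiguous part of the piece with at
most $w^i$ keys of the first array and at most $w^j$ keys of the second. If $i=0$ or
$j=0$, then $F(i,j)\le3$.

Otherwise, let $X$ and $Y$ be the keys of such a part that belong to the samples of
scales $i-1$ and $j-1$, respectively. Each of these sets is empty or lies in a
window. The part is not split by a common cut, so by Lemma~\ref{lem:cut} the sorted
set $X\cup Y$ has fewer than $q$ runs. We can therefore divide the part into at most
$q$ contiguous parts, each of which avoids $X$ or avoids $Y$. This gives
$F(i,j)\le q\max\{F(i-1,j),F(i,j-1)\}$, and so $F(i,j)\le3q^{i+j}$. Take
$i=j=\lceil\log_wL\rceil$.\qed
\end{proof}

We find the pieces in $O(\log k)$ time with $2^{O(k^2)}\rho N+n^{o(1)}$ processors,
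as follows.
\begin{enumerate}
\item \emph{Compute the cuts.} A cut of a window is described by its recursion
depth, at most $k$ keys whose images serve as the points $z$, two more keys whose
images it separates, and possibly a number below $2^{\ell_k}$. So a window has
$2^{O(k^2)}\rho$ descriptions, and we evaluate all of them in parallel. The
outermost $\varphi_z$ and $\lift_z$ are computed directly. The rest is a function of
$O(k)$ numbers of $O(\log\log n)$ bits, which we pack into a word in $O(\log k)$
time and look up in a table. To build the table, enumerate all
$2^{O(k^2\log\log n)}=n^{o(1)}$ lists of inputs and intermediate values, and check
all operations of each list in parallel.
\item \emph{Locate each cut in its own array.} A window of scale $i$ spans at most
$w^{i+1}$ positions, so Search needs $O(w^{(i+1)/2})$ processors per cut. An array
has at most $N/w^i$ such windows, so the sum over the scales is geometric.
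\item \emph{Match equal cuts} by Naming. If a common cut exceeds $i$ keys of the
first array and $j$ keys of the second, write $(i,j)$ to position $i+j$ of an
auxiliary array. Chaining on this array yields the pieces; it is affordable because
$\log^*n\le k+\rho$. Each piece receives the processors attached to its positions.
\end{enumerate}

\subsection{Merging the pieces}

A piece with $L$ keys is merged in constant time. First, locate every
$\lceil\sqrt L\rceil$-th key of each side in the other side by Search. One more call
of Chaining, shared by all pieces, divides the piece into $O(\sqrt L)$ parts of
$O(\sqrt L)$ keys. A part with keys from only one array is already merged. By
Lemma~\ref{lem:runs}, at most $E=3q^2L^{1/16}$ parts remain.

We allocate processors to them by the hashing method of Ragde~\cite{ragde}. The
product of the pairwise differences of their starting positions is at most
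$L^{E^2}$, while $\operatorname{lcm}(1,\dots,y)\ge2^y$ for $y\ge7$~\cite{nair}. So
the starting positions are distinct modulo some $p=O(E^2\log 2L)$. Try all these
moduli at once: every remaining part writes to the cell of its residue and reads it
back. Choose a modulus without collisions, and give each residue $O(L^{3/4})$
processors. They locate all keys of the corresponding part by Search. Apart from
Chaining, this uses $O(q^8L)$ processors and cells.

\begin{lemma}
\label{lem:alg}
For integer keys of $O(\log n)$ bits and any fixed $\varepsilon>0$, the operations
\texttt{Rank}, \texttt{Pred}, and \texttt{Merge} take $O(\log\lambda(n))$ time with
$O(P/\log\lambda(n))$ processors and $O(Pn^\varepsilon)$ cells.
\end{lemma}
\begin{proof}
Choose an integer $G=2^{O(k^2)}$, $G\ge k$, so that the procedure above uses at most
$G\rho N/k+n^{o(1)}$ processors. If $m<G$, use Comparison merge with
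$t=\lceil\log k\rceil$. Otherwise, put $N=\lfloor m/G\rfloor$. Take every
$\lceil n/N\rceil$-th key of $A$ and every $\lceil m/N\rceil$-th key of $B$, and
merge the keys taken with $O(P/k)$ processors.

Each of these keys now lies in a known gap of the other array. Locate it by
comparing it with the whole gap, which costs $O(n)$ work in total. This splits the
problem into at most $2N+1$ subproblems of $O(n/N)$ keys, at most $2G$ of them from
$B$. Comparison merge with $t=\lceil\log k\rceil$ solves them in
$O(\log k+\log\log G)=O(\log k)$ time. The ranks give all three outputs.\qed
\end{proof}

\section{Theoretical results}
\label{sec:results}

We can now state the results in full. Recall that $m\le n\le P$ and
$\lambda(R)=\max\{2,\log^*R-\log^*(P/m)\}$.

\begin{theorem}
\label{th:merge}
Let $1\le R\le n$, and let every atom of $\mu$ have mass at most $1/(nR)$. Suppose
that a randomized Priority CRCW PRAM with $P$ processors and unlimited memory
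computes \texttt{Rank}, \texttt{Pred}, or \texttt{Merge} on independent input within
$T\ge1$ steps with probability at least $1/10$. Then
\[
T\ge\tfrac12\log\lambda(R)-O(1),
\]
where the constant is absolute.
\end{theorem}

\begin{theorem}
\label{th:contains}
For the same distributions, the same bound holds for \texttt{Contains} and
\texttt{Remove} on overlapping input, if the machine has at most $P$ memory cells.
\end{theorem}
\begin{proof}[of both theorems]
By Lemma~\ref{lem:main}, we must have $C\cdot4^T>\log^*R-\log^*\rho$.\qed
\end{proof}

For a distribution without atoms, take $R=n$. For uniform integers from
$\{1,\dots,nR\}$, where $R$ is any fixed iterate of the logarithm of $n$, we still
have $\lambda(R)=\Theta(\lambda(n))$. By Markov's inequality, both theorems also give
$\Omega(\log\lambda(R))$ expected time for algorithms that are always correct.

Multiplying $P$ by a constant changes $\lambda$ by $O(1)$, so
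Theorem~\ref{th:contains} covers $O(P)$ cells. Some restriction on memory is
necessary, since a table indexed by keys answers \texttt{Contains} in constant time.

\begin{corollary}
Let $\mu$ be smooth, and consider any parallel-batched set on a CRCW PRAM with $O(n)$
processors and $O(n)$ cells. On overlapping input with $m=\Theta(n)$, executing
\texttt{InsertBatched}$(A)$ on the empty set and then \texttt{ContainsBatched}$(B)$
takes $\Omega(\log\log^*n)$ expected time in total.
\end{corollary}
\begin{proof}
Together, the two calls compute \texttt{Contains}, and $\mu$ has no atoms.\qed
\end{proof}

The bound must concern the two calls together: if $A$ is preprocessed for free, a
perfect hash table answers the second call in constant time.

\begin{theorem}
\label{th:tight}
Fix a smooth distribution $\mu$ and $\varepsilon>0$. For all $m\le n\le P$, the
optimal expected time of \texttt{Rank}, \texttt{Pred}, and \texttt{Merge} on
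independent input with $P$ CRCW processors is $\Theta(\log\lambda(n))$. It is
attained with $O(P)$ expected work and $O(Pn^\varepsilon)$ cells. In particular, it
is $\Theta(\log\log^*n)$ for $m=n=P$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:merge}. For the upper bound we round the keys, as
in~\cite{bks,cunat}. Divide $J_0$ into $\lceil n^{4/\gamma}\rceil$ equal intervals,
and replace each key by the number of its interval. Each interval has mass
$O(n^{-4})$, so two keys get the same number with probability $O(n^{-2})$. Apply
Lemma~\ref{lem:alg}, and verify the resulting order by comparing neighbouring
original keys. If the check fails, use Comparison merge, which adds $o(1)$ to the
expected time.\qed
\end{proof}

\section{Conclusion}
\label{sec:concl}

We showed that no continuous key distribution, not even the uniform one, allows a
PRAM to merge two large sorted batches with linear work in constant time. For smooth
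keys we determined the whole trade-off between processors and time, up to constant
factors, when there are at least $n$ processors. With linear memory, the lower bound
also covers intersection and difference.

The matching algorithm uses superlinear memory, so it does not show that
Theorem~\ref{th:contains} is tight. It remains open whether linear memory forces a
larger bound, such as $\Omega(\log^*n)$. Our argument also relies on a fixed set of
processors, and it does not apply to models that create and schedule arbitrarily
many tasks in one step.

\end{document}
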